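\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\def\e{\varepsilon}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cC{\mathcal C}
\def\cT{\mathcal T}
\def\R{\mathbb R}

\begin{document}
\title[Sharp extension exponents for the Maximum Principle]{Sharp Extension Exponents for the Maximum Principle in Linear-Convex Boundary Control, with an Application to Vintage Capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Faggian's Maximum Principle for infinite horizon boundary control requires the state cost to extend, as a convex function with Lipschitz gradient, from the state space $H$ to $V'=D(A_0^*)'$. We determine which of the intermediate spaces $V_\theta'$, $0<\theta<1$, can replace $V'$. The control cost is strongly convex, the discount rate exceeds twice the growth rate of the semigroup, initial data lie in $H$, and trajectories are required to be square integrable in $V'_\theta$ with respect to the discount. The principle then holds, with a continuous optimal control and a co-state equal to the gradient of the value function, if $\theta>1/2$. For the state equation of vintage capital $\theta>1/4$ suffices. At $\theta=1/2$ and $\theta=1/4$, respectively, we construct quadratic problems whose optimal control is not locally bounded. On bounded subsets of $H$ the optimal feedback is H\"older continuous, with exponent $2-1/\theta$ for $1/2<\theta<1$ in general, and $2-1/(2\theta)$ for $1/4<\theta<1/2$ with vintage capital. Further examples show that neither exponent can be increased.
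\end{abstract}
\maketitle

\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K27, 49N60, 49N35, 49K20.
\end{small}

\section{Introduction}
This paper is about the regularity that a convex cost must have for the Pontryagin Maximum Principle to hold at every instant, when the control acts through an unbounded operator. The state equation is
\begin{equation}\label{state}
y'(t)=A_0y(t)+Bu(t),\quad t\ge0,\qquad y(0)=x\in H.
\end{equation}
Here $H$ and $U$ are Hilbert spaces, $A_0$ generates a semigroup $S(t)$ on $H$ with $\|S(t)\|\le e^{\omega t}$, $\omega\ge0$, and $B$ maps $U$ boundedly into the dual $V'$ of $V=D(A_0^*)$. For $\lambda>2\omega$ one minimizes
\begin{equation}\label{cost}
J(x,u)=\int_0^\infty e^{-\lambda t}\,[g_0(y(t))+h_0(u(t))]\,dt,
\end{equation}
with $g_0$ convex and $h_0$ strongly convex. The co-state and the maximum condition are
\begin{equation}\label{mp}
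\pi(t)=\int_0^\infty e^{-\lambda r}S^*(r)g_0'(y(t+r))\,dr,\qquad -B^*\pi(t)\in\partial h_0(u(t)).
\end{equation}

Faggian \cite{Fa} showed that \eqref{mp} characterizes optimality, that $\pi$ is continuous in $V$, and that $\pi(t)=\Psi'(y(t))$ along the optimal trajectory, where $\Psi$ is the value function. The optimal control is therefore continuous, and is produced by the feedback
\begin{equation}\label{feedback}
\Phi(x)=(h_0^*)'(-B^*\Psi'(x)).
\end{equation}
The main hypothesis, singled out in \cite[Remark 2.3]{Fa}, is that $g_0$ extends with Lipschitz gradient to all of $V'$. We ask how much of it is needed.

Let $V_\theta'$, $0\le\theta\le1$, be the fractional scale from $V_0'=H$ to $V_1'=V'$, and assume only that $g_0$ extends in this way to $V_\theta'$. We minimize over the controls whose trajectories are square integrable in $V_\theta'$ for the measure $e^{-\lambda t}dt$. The unboundedness of $B$ is measured by an order $\beta\in(0,1]$ (Definition \ref{order}). Every $B\in L(U,V')$ has order $1$. Operators for which all trajectories stay in $H$, like that of vintage capital, have order $1/2$. We obtain the following results for initial data in $H$.
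\begin{itemize}
\item If $\theta>\beta/2$, the optimal control exists, is continuous, and is characterized by \eqref{mp}. The co-state is the gradient of $\Psi$, and it is continuous in a space on which $B^*$ is bounded; for $\theta>1/2$ it is continuous in $V$ (Theorem \ref{main}).
\item For every $\beta\in(0,1]$ there is a quadratic problem with $\theta=\beta/2$ whose optimal control is not locally bounded (Theorem \ref{critical}).
\item If $\beta/2<\theta<\beta$, then $\Phi$ is H\"older continuous on bounded subsets of $H$ with exponent $2-\beta/\theta$ (Theorem \ref{holder}). For each such pair $(\beta,\theta)$ this exponent is the best possible (Theorem \ref{holdersharp}).
\end{itemize}
So, for the class of systems in \cite{Fa}, the Maximum Principle with a continuous co-state in $V$ holds exactly for $\theta>1/2$, while no $\theta<1$ guarantees a feedback that is Lipschitz on bounded sets. In Section \ref{vintage} we state the consequences for vintage capital, where the bounds for $\beta=1/2$ are attained by explicit costs.

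\subsection{Bibliographical notes}
Dynamic Programming for \eqref{state}--\eqref{cost} with $\theta=1$ is due to Faggian and Gozzi \cite{FG}. The most complete version of the Maximum Principle for this problem that we know is that of Faggian, Gozzi and Kort \cite[Theorems 4.5 and 4.6]{FGK}. It also assumes $\theta=1$, so that in the model of Barucci and Gozzi \cite{BG} the productivity must lie in $H^1$ and vanish at the maximal age. For convex boundary control in general see Barbu and Precupanu \cite[Chapter 4]{BP}.

The closest results with less regular costs concern a quadratic cost $(Qy|y)_H$ and an \emph{admissible} $B$, that is, one for which $L^2$ controls give trajectories in $H$. On a finite horizon, Da Prato, Lasiecka and Triggiani \cite{DLT} obtain a bounded feedback when $QS(\cdot)B$ maps $U$ into $L^1(0,T;H)$. This holds if $Q$ gains slightly more than half a power of $A_0$. Thus the count $2\theta>1/2$ is already visible there, for quadratic costs and admissible $B$. Triggiani \cite{Tr} requires less smoothing and gives up the boundedness of the feedback. For costs without smoothing see Flandoli, Lasiecka and Triggiani \cite{FLT}, and the example of Weiss and Zwart \cite{WZ}. Theorem \ref{main} needs neither a quadratic cost nor admissibility. It does not even require the map from controls to trajectories to be bounded in the norm on which the cost depends.

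The use of translations to prove regularity of minimizers goes back to Nirenberg; see Savar\'e \cite{Sa} for a fractional version. Deducing fractional regularity from a Lipschitz estimate in a weaker norm is in the spirit of Tartar \cite{Ta}. The example with $\beta=1$ and $\theta=1/2$, in which contributions from all frequency scales accumulate, was suggested by McIntosh's counterexample \cite{Mc} to Kato's square root problem.

\section{Preliminaries}
Hilbert spaces are real and separable. A complex space is regarded as a real one, with the real part of its scalar product. As in \cite{Fa}, $\Sigma_0(X)$ is the set of convex functions on $X$ with Lipschitz Fr\'echet differential. The letters $C,c$ denote positive constants that may change from line to line.

Put $\Lambda=\omega+1-A_0$. For $a\ge0$ let $V_a=D((\Lambda^*)^a)$, with norm $|p|_a=|(\Lambda^*)^ap|_H$. Its dual $V_a'$ is the completion of $H$ for the norm $|x|_{-a}=|\Lambda^{-a}x|_H$. The semigroups $S$ on $V_a'$ and $S^*$ on $V_a$ are strongly continuous and bounded by $e^{\omega t}$. Set
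\[
M_k=\frac1k\int_0^kS(r)\,dr,\qquad 0<k\le1 .
\]
For $0\le r\le1$ we have
\begin{equation}\label{basic}
\begin{aligned}
|(S^*(k)-I)p|_a&\le Ck^r|p|_{a+r},& |M_k^*p|_{a+r}&\le Ck^{-r}|p|_a,\\
|(S(k)-I)x|_{-a-r}&\le Ck^r|x|_{-a},& |M_kx|_{-a}&\le Ck^{-r}|x|_{-a-r}.
\end{aligned}
\end{equation}
These bounds are elementary for $r=0,1$, and follow for the other $r$ from the moment inequality for fractional powers \cite[Section II.5]{EN}. Moreover
\begin{equation}\label{double}
M_{2k}-M_k=\tfrac12M_k(S(k)-I).
\end{equation}
Hence in every $V_a'$, for $0<h\le1$,
\begin{equation}\label{tele}
x=M_hx-\frac12\sum_{j\ge1}M_{k_j}(S(k_j)-I)x,\qquad k_j=2^{-j}h,
\end{equation}
and the same identity holds in $V_a$ with the adjoint operators.

\begin{defi}\label{order}
An operator $B\in L(U,V')$ has order $\beta\in(0,1]$ if $\|M_kB\|_{L(U,H)}\le Ck^{-\beta}$ for $0<k\le1$.
\end{defi}

By \eqref{basic}, every $B\in L(U,V_\beta')$ has order $\beta$. An admissible $B$ satisfies $|\int_0^kS(k-r)Bu(r)dr|_H\le C\|u\|_{L^2(0,k;U)}$ for $k\le1$. Taking $u$ constant shows that it has order $1/2$.

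\begin{lemma}\label{Blemma}
Let $B$ have order $\beta$. Then $B\in L(U,V_a')$ for $\beta<a\le1$, and $\|M_kB\|_{L(U,V_a')}\le Ck^{a-\beta}$ for $0\le a<\beta$.
\end{lemma}
\begin{proof}
By \eqref{basic}, $\|(S(k)-I)M_kB\|_{L(U,V_a')}\le Ck^{a-\beta}$. For $a>\beta$ use \eqref{tele} with $h=1$. For $a<\beta$ choose $n\ge0$ with $1/2<2^nk\le1$, and sum \eqref{double} over $k,2k,\dots,2^{n-1}k$.
\end{proof}

\begin{ass}\label{hyp}
The numbers $\beta,\theta$ belong to $(0,1]$, and:
\begin{enumerate}
\item[1.] $\|S(t)\|_{L(H)}\le e^{\omega t}$, $\omega\ge0$, and $\lambda>2\omega$;
\item[2.] $B\in L(U,V')$ has order $\beta$;
\item[3.] $g_0\in\Sigma_0(V_\theta')$;
\item[4.] $h_0:U\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $h_0^*\in\Sigma_0(U)$.
\end{enumerate}
\end{ass}

By 3 and 4 there is $c_0>0$ such that (see \cite[Chapter 18]{BC})
\begin{align}
g_0(\bar y)&\ge g_0(y)+\langle g_0'(y),\bar y-y\rangle+c_0|g_0'(\bar y)-g_0'(y)|_\theta^2,\label{gconv}\\
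h_0(\bar u)&\ge h_0(u)+(w|\bar u-u)_U+c_0|\bar u-u|_U^2\qquad\text{if }w\in\partial h_0(u).\label{hconv}
\end{align}
We denote by $u^\circ=(h_0^*)'(0)$ the minimum point of $h_0$.

For a Hilbert space $E$, let $L^2_\lambda(E)=L^2((0,\infty),e^{-\lambda t}dt;E)$, with norm $\|\cdot\|$. Let $\cC(E)$ be the Banach space of continuous functions $w:[0,\infty)\to E$ with $\|w\|+\sup_te^{-\lambda t/2}|w(t)|_E<\infty$. Define
\[
\cL u(t)=\int_0^tS(t-r)Bu(r)\,dr,\qquad \cR f(t)=\int_0^\infty e^{-\lambda r}S^*(r)f(t+r)\,dr .
\]
Since $\lambda>2\omega$, the inequalities of Young and Cauchy--Schwarz show that $\cR:L^2_\lambda(V_\theta)\to\cC(V_\theta)$ is bounded. So is $\cL:L^2_\lambda(U)\to\cC(V_a')$ whenever $B\in L(U,V_a')$.

A control $u\in L^2_\lambda(U)$ is \emph{feasible} if $\cL u\in L^2_\lambda(V_\theta')$. For $x\in V_\theta'$ its trajectory is $y=S(\cdot)x+\cL u$, and $J(x,u)\in\R\cup\{+\infty\}$ is well defined. The value $\Psi(x)$ is the infimum of $J(x,\cdot)$ over feasible controls.

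\begin{rem}
All controls in $L^2_\lambda(U)$ are feasible when $\theta=1$, when $B$ is admissible, and in all our counterexamples. If $h_0$ grows at least like $|u|^p$, $p\ge2$, as in \cite{Fa}, then the controls of finite cost lie in the space $L^p_\lambda$ used there.
\end{rem}

\section{The motivating example}\label{vintage}
In the vintage capital model \cite{BG,Fa}, the stock $y(t,s)$ of capital of age $s\in(0,\bar s)$, $\bar s<\infty$, obeys
\begin{equation}\label{pde}
\partial_ty+\partial_sy+\mu y=u_1(t,s),\qquad y(t,0)=u_0(t),\qquad y(0,s)=x(s),
\end{equation}
with $\mu>0$. As in \cite{Fa}, no sign constraint is imposed. Here $H=L^2(0,\bar s)$, $U=\R\times H$, $B(u_0,u_1)=u_0\delta_0+u_1$, and $V=\{p\in H^1(0,\bar s):p(\bar s)=0\}$. We have $[S(t)x](s)=e^{-\mu t}x(s-t)1_{s>t}$, so $\omega=0$ and any $\lambda>0$ is allowed. Also
\begin{equation}\label{explicit}
[\cL u(t)](s)=e^{-\mu s}u_0(t-s)1_{s<t}+\int_0^t[S(t-r)u_1(r)](s)\,dr .
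\end{equation}
Thus $\cL:L^2_\lambda(U)\to\cC(H)$ is bounded and $B$ has order $1/2$.

Since $\Lambda^*$ is maximal accretive, $V_\theta$ is the interpolation space $[H,V]_\theta$. As $H_0^1\subset V\subset H^1$, this gives $V_\theta=H^\theta(0,\bar s)$ for $0<\theta<1/2$ (see \cite{BDDM,LM}). For such $\theta$ put
\[
Px(s)=\int_0^{\bar s}|s-\sigma|^{2\theta-1}x(\sigma)\,d\sigma,\qquad \nu(x)=(Px|x)_H^{1/2}.
\]
The quantity $\nu(x)^2$ penalizes the concentration of capital in neighbouring vintages. Let $\hat x$ be the Fourier transform of $x$ extended by zero. Then $\nu(x)^2=c\int|\xi|^{-2\theta}|\hat x|^2d\xi$, while $|x|_{-\theta}^2$ is comparable to $\int(1+\xi^2)^{-\theta}|\hat x|^2d\xi$. Since $|\hat x(\xi)|\le C|x|_{-\theta}$ for $|\xi|\le1$, it follows that $\nu$ is an equivalent Hilbert norm on $V_\theta'$. Fix $c_1>0$ so small that $m(x)=c_1\int_0^{\bar s}x(s)ds$ satisfies $|m|\le\nu$.

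\begin{theo}\label{vint}
Consider \eqref{pde} with $\lambda>0$ and $h_0$ as in Assumptions \ref{hyp}.
\begin{enumerate}
\item[(i)] Let $g_0\in\Sigma_0(V_\theta')$, $1/4<\theta<1/2$. For $x\in H$ the optimal control is unique, continuous and characterized by \eqref{mp}. The optimal trajectory is the only solution in $C([0,\infty);H)$ of $y=S(\cdot)x+\cL\Phi(y)$. On bounded subsets of $H$, $\Phi$ is H\"older continuous with exponent $2-1/(2\theta)$.
\item[(ii)] Let $\theta=1/4$, $g_0=\frac12\nu^2$ and $h_0=\frac12|\cdot|_U^2$. There is a positive $x\in H$ for which the optimal boundary control tends essentially to $-\infty$ as $t\to0$.
\item[(iii)] Let $1/4<\theta<1/2$, $g_0=\frac\e2(\nu+m)^2$ and $h_0=\frac12|\cdot|_U^2$. Then $g_0\in\Sigma_0(V'_\theta)$. If $\e>0$ is small, $\Phi$ is not H\"older continuous on the unit ball of $H$ with any exponent larger than $2-1/(2\theta)$.
\end{enumerate}
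\end{theo}

Part (i) is a case of Theorems \ref{main} and \ref{holder}. Parts (ii) and (iii) are proved at the end of Section \ref{sharp}.

\begin{rem}
The cost in \cite{Fa,FGK} is $g_0(x)=-R(\langle\alpha,x\rangle)$, with $R$ concave, $R'$ Lipschitz and $\alpha\in V$. Part (i) applies as soon as $\alpha\in H^\theta(0,\bar s)$ for some $\theta>1/4$. This includes every productivity of bounded variation, for instance a constant one. The sharpness in (ii) and (iii) refers to the whole class $\Sigma_0(V_\theta')$, and is not claimed for costs of this special form.
\end{rem}

\section{The Maximum Principle}
In this section Assumptions \ref{hyp} hold and $\theta>\beta/2$. By Lemma \ref{Blemma} we can fix $b$ with
\[
\theta\le b\le1,\qquad b<2\theta,\qquad B\in L(U,V_b').
\]
For $\beta=1$ we take $b=1$. The gap $d=b-\theta$ satisfies
\begin{equation}\label{gap}
0\le d<\theta,\qquad d<1/2 .
\end{equation}

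\begin{defi}
Let $x\in V_\theta'$, let $u$ be feasible with trajectory $y$, and put $f=g_0'(y)$, $\pi=\cR f$. We call $u$ extremal at $x$ if $\pi\in L^2_\lambda(V_a)$ for some $a\in[\theta,1]$ with $B\in L(U,V_a')$, and $-B^*\pi(t)\in\partial h_0(u(t))$ for almost every $t$.
\end{defi}

The formula $\pi=\cR f$ is the mild co-state of \cite[Definition 4.1]{Fa}. It implies the transversality condition $e^{-\lambda t/2}|\pi(t)|_\theta\to0$. We do not require $\pi(t)\to0$, which fails already for a nonzero linear $g_0$.

\begin{lemma}\label{verif}
If $u$ is extremal at $x\in V_\theta'$, it is the only optimal control at $x$. The function $\Psi:V_\theta'\to\R$ is Fr\'echet differentiable at $x$, and $\Psi'(x)=\pi(0)$ is a subgradient. If also $\bar u$ is extremal at $\bar x$, then
\begin{equation}\label{stab}
\|\bar u-u\|+\|\bar f-f\|+|\bar\pi(0)-\pi(0)|_\theta\le C|\bar x-x|_{-\theta},
\end{equation}
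where $\bar f-f$ is measured in $L^2_\lambda(V_\theta)$ and $C$ does not depend on $B$.
\end{lemma}
\begin{proof}
By \eqref{hconv} with $\bar u=u^\circ$, the cost $J(x,u)$ is finite. Let $w$ be feasible. Fubini's theorem, applied with $M_kB\in L(U,H)$, gives
\[
\int_0^\infty e^{-\lambda t}\langle f,M_k\cL w\rangle\,dt=\int_0^\infty e^{-\lambda t}(B^*M_k^*\pi|w)_U\,dt .
\]
Since $\cL w\in L^2_\lambda(V_\theta')$ and $\pi\in L^2_\lambda(V_a)$, letting $k\to0$ removes $M_k$ from both sides. With \eqref{gconv} and \eqref{hconv} we obtain, for every $\bar x\in V'_\theta$ and every feasible $\bar u$,
\begin{equation}\label{lower}
J(\bar x,\bar u)\ge J(x,u)+\langle\pi(0),\bar x-x\rangle+c_0\|\bar u-u\|^2+c_0\|\bar f-f\|^2 .
\end{equation}
This proves optimality, uniqueness and the subgradient inequality. As $g_0'$ is Lipschitz,
\[
\Psi(\bar x)\le J(\bar x,u)\le\Psi(x)+\langle\pi(0),\bar x-x\rangle+C|\bar x-x|_{-\theta}^2,
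\]
and differentiability follows. If $\bar u$ is extremal, add to \eqref{lower} the inequality with the roles exchanged:
\[
2c_0(\|\bar u-u\|^2+\|\bar f-f\|^2)\le\langle\bar\pi(0)-\pi(0),\bar x-x\rangle .
\]
Since $|\bar\pi(0)-\pi(0)|_\theta\le C\|\bar f-f\|$, we get \eqref{stab}.
\end{proof}

For $w\in L^2_\lambda(E)$ write
\[
\Delta_kw=w(\cdot+k)-w,\qquad [w]=\sup_{0<k\le1}k^{-\theta}\|\Delta_kw\| .
\]
The next two lemmas convert this regularity in time into regularity in space.

\begin{lemma}\label{average}
Let $a\le1$ and $\gamma=\theta+\frac12-a>0$. For $t\ge0$ and $0<k\le\delta\le1$,
\[
\int_t^{t+k}|w(r)|_E\,dr\le Ce^{\lambda t/2}k^a\big(\delta^{-1/2}\|w\|+\delta^\gamma[w]\big).
\]
\end{lemma}
\begin{proof}
Let $I_k=k^{-1}\int_t^{t+k}|w|_E\,dr$. By Cauchy--Schwarz, $I_k\le Ce^{\lambda t/2}k^{-1/2}\|w\|$ and
\[
|I_{2k}-I_k|\le\frac1{2k}\int_t^{t+k}|\Delta_kw|_E\,dr\le Ce^{\lambda t/2}k^{\theta-1/2}[w].
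\]
Choose $n\ge0$ with $\delta/2<2^nk\le\delta$. Since $k^{1-a}\le(2^jk)^{1-a}\le 1$ for $0\le j\le n$,
\[
k^{1-a}I_k\le I_{2^nk}+Ce^{\lambda t/2}[w]\sum_{0\le j<n}(2^jk)^\gamma .
\]
The last sum is at most $C\delta^\gamma$.
\end{proof}

\begin{lemma}\label{gain}
For $u\in L^2_\lambda(U)$, $f\in L^2_\lambda(V_\theta)$ with $[u],[f]<\infty$, and for $0<k\le1$,
\begin{align}
\|\cL u\|_{\cC(V_a')}&\le C_a(\|u\|+[u]),&& d<a\le b,\label{gainy}\\
\|(S^*(k)-I)\cR f\|_{\cC(V_\theta)}&\le Ck^\theta(\|f\|+[f]),\label{gaink}\\
\|\cR f\|_{\cC(V_a)}&\le C_a(\|f\|+[f]),&& \theta\le a<2\theta.\label{gainp}
\end{align}
\end{lemma}
\begin{proof}
Splitting the integral $\cL u(t+k)$ once at $t$ and once at $k$, and the integral $\cR f(t)$ at $k$, we find
\begin{equation}\label{idL}
(S(k)-I)\cL u(t)=\cL\Delta_ku(t)+S(t)\cL u(k)-\int_t^{t+k}S(t+k-r)Bu(r)\,dr
\end{equation}
and
\[
(e^{-\lambda k}S^*(k)-I)\cR f(t)=-e^{-\lambda k}S^*(k)\cR\Delta_kf(t)-\int_0^ke^{-\lambda r}S^*(r)f(t+r)\,dr .
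\]
The function $t\mapsto\int_t^{t+k}|w|_E\,dr$ has norm at most $Ck\|w\|$ in $L^2_\lambda(\R)$. By Lemma \ref{average} with $a=\theta$ and $\delta=1$, its norm in $\cC(\R)$ is therefore at most $Ck^\theta(\|w\|+[w])$. The two identities now give \eqref{gaink} and
\[
\|(S(k)-I)\cL u\|_{\cC(V_b')}\le Ck^\theta(\|u\|+[u]).
\]
Apply \eqref{tele}, with $h=1$, to $\cL u$ and to $\cR f$. By \eqref{basic} the $j$-th terms are $O(k_j^{a-d})$ in $\cC(V_a')$ and $O(k_j^{2\theta-a})$ in $\cC(V_a)$, respectively. Both series converge in the stated ranges.
\end{proof}

\begin{theo}[Maximum Principle]\label{main}
Let Assumptions \ref{hyp} hold with $\theta>\beta/2$, and let $x\in H$. There is a unique optimal control $u^*$, and a feasible control is optimal if and only if it is extremal. Moreover
\[
u^*\in\cC(U),\qquad y^*\in\cC(V_\theta'),\qquad \pi^*\in\cC(V_a)\quad\text{for }0\le a<2\theta,
\]
with norms at most $C(1+|x|_H)$, where $C$ may depend on $a$. For every $t\ge0$, $\Psi$ is differentiable at $y^*(t)$ and
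\[
\Psi'(y^*(t))=\pi^*(t),\qquad u^*(t)=(h_0^*)'(-B^*\pi^*(t)).
\]
\end{theo}
\begin{proof}
Let $D=1+|x|_H$. For $0<\e\le1$ replace $B$ by $B_\e=M_\e B\in L(U,H)$. These operators are uniformly bounded in $L(U,V_b')$. The resulting functional $J_\e(x,\cdot)$ is proper, lower semicontinuous and strongly convex on $L^2_\lambda(U)$, so it has a minimum point $u_\e$. Let $y_\e,f_\e,\pi_\e$ be the associated functions. The state part of $J_\e$ is continuous and differentiable, with gradient $B_\e^*\pi_\e$ at $u_\e$. The subdifferential of the control part is computed pointwise \cite[Chapter 16]{BC}. Hence $u_\e=(h_0^*)'(-B_\e^*\pi_\e)$. In particular $u_\e$ is continuous, and it is extremal for the problem with $B_\e$. Constants below do not depend on $\e$, on $x$, or on the parameter $\delta$.

\medskip
\emph{Claim 1: $\|u_\e\|+\|f_\e\|\le CD$.}

The operator $\int_0^tS(r)dr$ maps $V'$ into $H$ with norm at most $C(1+t)e^{\omega t}$. Therefore $J_\e(x,u_\e)\le J_\e(x,u^\circ)\le CD^2$. Let $p=(\lambda-A_0^*)^{-1}g_0'(0)\in V$. Inequalities \eqref{gconv} at $y=0$ and \eqref{hconv} at $u=u^\circ$ give
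\[
J_\e(x,u_\e)\ge-C+\langle p,x\rangle+\int_0^\infty e^{-\lambda t}(B_\e^*p|u_\e)_U\,dt+c_0\|f_\e-g_0'(0)\|^2+c_0\|u_\e-u^\circ\|^2 .
\]
As $|B_\e^*p|_U\le C$, the claim follows.

\medskip
\emph{Claim 2: $K:=[u_\e]+[f_\e]\le CD$.}

Put $z=M_\e\cL u_\e$. The control $u_\e(\cdot+h)$ is extremal at $y_\e(h)=S(h)x+z(h)$ for the problem with $B_\e$. By \eqref{stab} and \eqref{basic},
\begin{equation}\label{shift}
\|\Delta_hu_\e\|+\|\Delta_hf_\e\|\le CDh^\theta+C|z(h)|_{-\theta},\qquad 0<h\le1 .
\end{equation}
For fixed $\e$ we have $|z(h)|_H=O(h)$, so $K<\infty$.

Let $0<k\le h\le\delta\le1$ and $Z=\delta^{-1/2}D+\delta^{1/2-d}K$. By \eqref{gap}, Lemma \ref{average} applies with $a=b$ and $\gamma=1/2-d$. Together with \eqref{idL} at $t=h$ it gives
\[
|z(h)|_{-b}\le Ch^bZ,\qquad |(S(k)-I)z(h)|_{-b}\le Ck^bZ+Ch^{1/2}k^\theta K .
\]
Insert these bounds in \eqref{tele} and use \eqref{basic} with $r=d$. Since $\theta>d$,
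\[
|z(h)|_{-\theta}\le Ch^\theta Z+C\sum_{j\ge1}\big(k_j^\theta Z+h^{1/2}k_j^{\theta-d}K\big)\le Ch^\theta Z .
\]
Use \eqref{shift} for $h\le\delta$, and Claim 1 for $\delta<h\le1$. The result is
\[
K\le C(\delta^{-1/2}+\delta^{-\theta})D+C\delta^{1/2-d}K .
\]
Because $d<1/2$, a small fixed $\delta$ allows us to absorb the last term.

\medskip
\emph{Claim 3: $u_\e$ converges to an extremal control as $\e\to0$.}

Fix $a\in(b,2\theta)$. By \eqref{gainp}, $\pi_\e$ has norm at most $CD$ in $L^2_\lambda(V_a)$. By \eqref{basic}, $\|B_\e^*-B^*\|_{L(V_a,U)}\le C\e^{a-b}$. Fubini's theorem yields
\begin{multline*}
\int_0^\infty e^{-\lambda t}\big[\langle f_\e-f_\eta,y_\e-y_\eta\rangle-(B_\e^*\pi_\e-B_\eta^*\pi_\eta|u_\e-u_\eta)_U\big]dt\\
=\int_0^\infty e^{-\lambda t}\big[((B_\e^*-B_\eta^*)\pi_\e|u_\eta)_U-((B_\e^*-B_\eta^*)\pi_\eta|u_\e)_U\big]dt .
\end{multline*}
By \eqref{gconv} and \eqref{hconv}, the left side is at least $2c_0(\|f_\e-f_\eta\|^2+\|u_\e-u_\eta\|^2)$. The right side is at most $CD^2(\e^{a-b}+\eta^{a-b})$. Thus $u_\e\to u^*$ in $L^2_\lambda(U)$ and $f_\e\to f^*$ in $L^2_\lambda(V_\theta)$, and
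\begin{equation}\label{apriori}
\|u^*\|+[u^*]+\|f^*\|+[f^*]\le CD .
\end{equation}
The functions $\pi_\e$ converge to $\pi^*=\cR f^*$ in $L^2_\lambda(V_\theta)$ and are bounded in $L^2_\lambda(V_a)$. By the moment inequality they converge in $L^2_\lambda(V_b)$. Hence $u^*=(h_0^*)'(-B^*\pi^*)$.

Likewise $\cL u_\e\to\cL u^*$ in $L^2_\lambda(V_b')$, and \eqref{gainy} bounds these functions in $L^2_\lambda(V_{a'}')$ for $d<a'<\theta$. So they converge in $L^2_\lambda(V_\theta')$. It follows that $u^*$ is feasible and that $y_\e=S(\cdot)x+M_\e\cL u_\e$ tends to its trajectory $y^*$ in $L^2_\lambda(V_\theta')$. Hence $f^*=g_0'(y^*)$, and Claim 3 is proved.

\medskip
By Lemma \ref{verif}, $u^*$ is the only optimal control and the only extremal one. The regularity statements follow from \eqref{apriori} and Lemma \ref{gain}. Finally $u^*(\cdot+t)$ is extremal at $y^*(t)\in V_\theta'$, so Lemma \ref{verif} gives $\Psi'(y^*(t))=\pi^*(t)$.
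\end{proof}

Thus \eqref{feedback} defines a map $\Phi:H\to U$, and $\Phi(x)$ is the initial value of the optimal control at $x$.

\begin{theo}\label{holder}
Let Assumptions \ref{hyp} hold with $\theta>\beta/2$. Then $\Phi$ is continuous, and every solution $y\in C([0,\infty);H)$ of $y=S(\cdot)x+\cL\Phi(y)$ equals $y^*$. If $\theta>\beta$ or $\theta=1$, then $\Phi$ is Lipschitz. If $\theta<\beta$, then
\begin{equation}\label{holderest}
|\Phi(x)-\Phi(\bar x)|_U\le C(1+|x|_H+|\bar x|_H)^{1-\kappa}\,|x-\bar x|_H^{\kappa},\qquad \kappa=2-\frac\beta\theta .
\end{equation}
\end{theo}
\begin{proof}
By \eqref{stab}, $\Psi':H\to V_\theta$ is Lipschitz. This settles the cases $\theta>\beta$ and $\theta=1$, in which $B^*$ is bounded on $V_\theta$. In general $\Psi'$ maps bounded subsets of $H$ to bounded subsets of $V_a$ for some $a>b$. So $\Psi':H\to V_b$ is continuous, and $\Phi$ is continuous too.

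Let $\theta<\beta$, $x\ne\bar x$, $D=1+|x|_H+|\bar x|_H$ and $p=\Psi'(x)-\Psi'(\bar x)$. By \eqref{gaink} and \eqref{apriori}, $|(S^*(k)-I)p|_\theta\le CDk^\theta$. Lemma \ref{Blemma} gives $\|B^*M_k^*\|_{L(V_\theta,U)}\le Ck^{\theta-\beta}$. Hence, by \eqref{tele} in $V_b$,
\[
|B^*p|_U\le Ch^{\theta-\beta}|x-\bar x|_H+CDh^{2\theta-\beta},\qquad 0<h\le1 .
\]
The choice $h^\theta=|x-\bar x|_H/D$ proves \eqref{holderest}.

Now let $y\in C([0,\infty);H)$ solve the closed loop equation, and put $u=\Phi(y)$. The function $h_0(u(t))$ is continuous by Fenchel's equality, and the same holds along optimal controls. Fix $t$ and let $(\tilde u,\tilde y)$ be optimal at $y(t)$. Both controls are continuous and $\tilde u(0)=u(t)$, so $|y(t+k)-\tilde y(k)|_{-b}=o(k)$. Therefore
\[
\Psi(y(t+k))-\Psi(\tilde y(k))\le\langle\Psi'(y(t+k)),y(t+k)-\tilde y(k)\rangle=o(k).
\]
Also $\Psi(y(t))=\int_0^ke^{-\lambda r}[g_0(\tilde y)+h_0(\tilde u)]dr+e^{-\lambda k}\Psi(\tilde y(k))$. It follows that the continuous function
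\[
T\mapsto\int_0^Te^{-\lambda t}[g_0(y)+h_0(u)]\,dt+e^{-\lambda T}\Psi(y(T))
\]
has nonpositive upper right Dini derivative everywhere. It is thus at most $\Psi(x)$. So the control that follows $u$ up to time $T$, and is optimal afterwards, is optimal at $x$. By uniqueness $u=u^*$ on $[0,T]$, for every $T$.
\end{proof}

\section{Sharpness of the exponents}\label{sharp}
We start with a class of discounted problems that can be solved exactly. Below $L^2(U)$ denotes $L^2((0,\infty),dt;U)$, without discount.

\begin{lemma}\label{exact}
Let $S$ be a unitary group on $H$, let $X=V_\theta'$, and let $\lambda>0$. Assume that $\cT u=\int_0^\infty S(-t)Bu(t)dt$, defined for compactly supported $u$, extends to a bounded operator $L^2(U)\to X$. Let $G\in\Sigma_0(X)$ be nonnegative and invariant under $S$. Put
\begin{equation}\label{W}
W(x)=\min_{v\in L^2(U)}\Big\{\tfrac12\|v\|_{L^2(U)}^2+G(x+\cT v)\Big\},\quad g_0=\lambda W,\quad h_0=\tfrac12|\cdot|_U^2 .
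\end{equation}
Then $g_0\in\Sigma_0(X)$, it is a quadratic form if $G$ is one, and every control in $L^2_\lambda(U)$ is feasible. For $z\in X$, the control $u=-\cT^*\nabla G(z)$ is the unique optimal control at $x=z-\cT u$. Here $\nabla G$ and $\cT^*$ refer to the scalar product of $X$.
\end{lemma}
\begin{proof}
The function $W$ is convex and $0\le W\le G$. For large $C$, the function $W-C|\cdot|_X^2$ is an infimum of concave functions. Hence $W\in\Sigma_0(X)$ \cite[Chapter 18]{BC}. If $G$ is a quadratic form, the minimizer is linear in $x$ and $W$ is a quadratic form. Since $\cL v(t)=S(t)\cT(1_{(0,t)}v)$, we have $|\cL v(t)|_X^2\le C\int_0^t|v|_U^2dr$, which gives feasibility.

The control $u$ satisfies the Euler equation of \eqref{W} at $x$, so it is the unique minimizer there. Let $v\in L^2_\lambda(U)$ have trajectory $y$ from $x$. If $\tilde v=v$ on $(0,t)$ and $\tilde v(t+\cdot)=w\in L^2(U)$, then $x+\cT\tilde v=S(-t)(y(t)+\cT w)$. Minimizing over $w$, and using the invariance of $G$, we get
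\[
\frac12\int_0^t|v|_U^2\,dr+W(y(t))\ge W(x),
\]
with equality exactly when $v=u$ on $(0,t)$. Multiply by $\lambda e^{-\lambda t}$ and integrate. This gives $J(x,v)\ge W(x)$, with equality exactly when $v=u$.
\end{proof}

We use the lemma in the following model. Let $\Omega\subset\R$ be an interval, put $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and let
\[
H=L^2(\Omega,\langle\xi\rangle^{2\theta}d\xi;\mathbb C),\qquad [S(t)x](\xi)=e^{i\xi t}x(\xi).
\]
Then $\omega=0$, $V_a'=L^2(\Omega,\langle\xi\rangle^{2\theta-2a}d\xi)$ and $X=L^2(\Omega,d\xi)$. Let $U$ be a complex Hilbert space and $(Bv)(\xi)=\ell_\xi v$, where $\ell_\xi:U\to\mathbb C$ is a measurable and uniformly bounded family of complex linear functionals. With the notation $\hat u(\xi)=\int_0^\infty e^{-i\xi t}u(t)dt$,
\begin{equation}\label{T}
\cT u(\xi)=\ell_\xi\hat u(\xi),\qquad \cT^*z(t)=\int_\Omega e^{i\xi t}\ell_\xi^*z(\xi)\,d\xi\quad(t>0).
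\end{equation}
The Fourier integrals are meant in the $L^2$ sense, and $\cT$ is bounded by Plancherel's theorem.

\begin{theo}\label{critical}
Let $\lambda>0$, $\beta\in(0,1]$ and $\theta=\beta/2$. There is a problem satisfying Assumptions \ref{hyp}, with $g_0$ a quadratic form and $h_0=\frac12|\cdot|_U^2$, and there is $x\in H$, such that the unique optimal control at $x$ is essentially unbounded near $t=0$. Consequently the maximum condition holds for no function $\pi$ that is locally bounded on $[0,\infty)$ in a space on which $B^*$ is bounded.
\end{theo}
\begin{proof}
We take $G=\frac12|\cdot|_X^2$. We must find $z\in X$ such that $u=-\cT^*z$ is unbounded near $0$ and $x=z-\cT u$ belongs to $H$.

\medskip
\emph{The case $\beta<1$.} Let $\Omega=\R$, $U=\mathbb C$ and $\ell_\xi=\langle\xi\rangle^{(\beta-1)/2}$. Then $B\in L(U,V')$, and $B$ has order $\beta$ because
\[
\|M_kB\|_{L(U,H)}^2\le\int_\R\langle\xi\rangle^{2\beta-1}\min\{1,4(k\xi)^{-2}\}\,d\xi\le Ck^{-2\beta}.
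\]
Take $w\in H^{1/2}(\R)$ essentially unbounded on every interval $(0,\delta)$. Write $w(t)=-\int_\R e^{i\xi t}\ell_\xi z(\xi)d\xi$. The condition $w\in H^{1/2}(\R)$ means exactly that $z\in H$, and $u$ is the restriction of $w$ to $t>0$. Finally $|\cT u|_H^2=\int\langle\xi\rangle^{2\beta-1}|\hat u|^2d\xi$ is finite, because $1_{(0,\infty)}w\in H^\sigma(\R)$ for every $\sigma<1/2$ \cite[Chapter 1, Section 11]{LM}.

\medskip
\emph{The case $\beta=1$.} Now $z$ will lie outside $H$, and its singular part will be cancelled by $\cT u$. For $\zeta=1+i/4$ and a constant $c_2>0$ put
\[
\varphi(r)=c_2\,\frac{r(r+i)}{(r+\zeta)^4}.
\]
Expanding in partial fractions, $\varphi(r)=\int_0^\infty e^{i\eta r}\psi(\eta)d\eta$, where $\psi$ is a polynomial times $e^{i\zeta\eta}$. In particular $\psi$ decays exponentially. Put $\chi(\eta)=\eta\psi(\eta)$. Since $\varphi(0)=\varphi(\infty)=0$,
\[
\int_0^\infty\overline{\chi(\eta)}\,\hat\varphi(\eta)\,d\eta=i\int_0^\infty\overline{\varphi'}\,\varphi\,dr=\int_0^\infty|\varphi|^2\,{\rm Im}\frac{\varphi'}{\varphi}\,dr .
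\]
For $r>0$,
\[
{\rm Im}\frac{\varphi'(r)}{\varphi(r)}=\frac1{(r+1)^2+1/16}-\frac1{r^2+1}<0 .
\]
We may therefore choose $c_2$ so that
\begin{equation}\label{minusone}
\int_0^\infty\overline{\chi(\eta)}\,\hat\varphi(\eta)\,d\eta=-1 .
\end{equation}

Let $\Omega=(0,\infty)$, $U=L^2((0,\infty),d\rho/\rho;\mathbb C)$ and
\[
\ell_\xi v=\int_0^\infty\overline{\chi(\xi/\rho)}\,v(\rho)\,\frac{d\rho}\rho=\int_0^\infty\overline{\psi(\eta)}\,v(\xi/\eta)\,d\eta .
\]
The norm of $\ell_\xi$ is finite and independent of $\xi$. By Minkowski's inequality, $Bv$ has norm at most $\|\psi\|_{L^1}|v|_U$ in $L^2(d\xi/\xi)$. As $V'=L^2(\langle\xi\rangle^{-1}d\xi)$, we have $B\in L(U,V')$.

Let $a(\xi)=\log(1+\log\xi)$ for $\xi\ge1$, and $a(\xi)=0$ for $\xi<1$. Since $\int|\xi a'(\xi)|^2d\xi/\xi=1$,
\begin{equation}\label{slow}
|a(\eta\,\cdot)-a|_U\le|\log\eta|\qquad(\eta>0).
\end{equation}
We choose $z(\xi)=a(\xi)/\xi\in X$.

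\medskip
\emph{Claim 1: $|u(t)|_U\to\infty$ as $t\to0$.}

The Fourier integrals in \eqref{T} can be computed separately for almost every $\rho$. This gives $u(t)(\rho)=-F(\rho t,\rho)$, where
\begin{align*}
F(r,\rho)&=\int_0^\infty e^{i\eta r}\psi(\eta)a(\eta\rho)\,d\eta=a(\rho)\varphi(r)+E(r,\rho),\\
E(r,\rho)&=\int_0^\infty e^{i\eta r}\psi(\eta)\,[a(\eta\rho)-a(\rho)]\,d\eta .
\end{align*}
By \eqref{slow}, the norm in $U$ of $\rho\mapsto E(\rho t,\rho)$ is at most $\int|\psi(\eta)\log\eta|d\eta$, for every $t$. On the other hand, by monotone convergence,
\[
\int_0^\infty a(\rho)^2|\varphi(\rho t)|^2\frac{d\rho}\rho=\int_0^\infty a(r/t)^2|\varphi(r)|^2\frac{dr}r\longrightarrow\infty\qquad(t\to0).
\]

\medskip
\emph{Claim 2: $x=z-\cT u\in H$.}

We know that $x\in X$, and $H=L^2(\langle\xi\rangle d\xi)$. So it is enough to show that $\xi x(\xi)\in L^2(d\xi/\xi)$. Let $\hat F,\hat E$ be the transforms in the first variable, taken over $r>0$. Then $\hat u(\xi)(\rho)=-\rho^{-1}\hat F(\xi/\rho,\rho)$, whence
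\[
-\xi\,\cT u(\xi)=\int_0^\infty\overline{\chi(\eta)}\,\hat F(\eta,\xi/\eta)\,d\eta .
\]
Add $\xi z(\xi)=a(\xi)$ and use \eqref{minusone}:
\[
\xi x(\xi)=\int_0^\infty\overline{\chi(\eta)}\hat\varphi(\eta)\,[a(\xi/\eta)-a(\xi)]\,d\eta+\int_0^\infty\overline{\chi(\eta)}\,\hat E(\eta,\xi/\eta)\,d\eta .
\]
By \eqref{slow}, the first term has norm at most $\|\hat\varphi\|_\infty\int|\chi(\eta)\log\eta|d\eta<\infty$ in $L^2(d\xi/\xi)$. For the second, use Cauchy--Schwarz in $\eta$ and substitute $\rho=\xi/\eta$. Then apply Plancherel's theorem twice, and \eqref{slow}. The squared norm of that term is at most
\[
\|\chi\|_{L^2}^2\int_0^\infty\!\!\int_0^\infty|\hat E(\eta,\rho)|^2\,d\eta\,\frac{d\rho}\rho\le C\int_0^\infty|\psi(\eta)|^2(\log\eta)^2\,d\eta<\infty .
\]
This proves Claim 2. In both cases Lemma \ref{exact} shows that $u$ is the optimal control at $x$. The last assertion follows because the maximum condition reads $u=-B^*\pi$.
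\end{proof}

For quadratic costs $\Phi$ is linear, and hence Lipschitz as soon as $\theta>\beta/2$. For general convex costs the loss in \eqref{holderest} does occur.

\begin{theo}\label{holdersharp}
Let $\lambda>0$, $\beta\in(0,1]$ and $\beta/2<\theta<\beta$. There is a problem satisfying Assumptions \ref{hyp}, with $h_0=\frac12|\cdot|_U^2$, and there are bounded sequences $x_j\ne\bar x_j$ in $H$, such that
\[
|x_j-\bar x_j|_H\to0,\qquad |\Phi(x_j)-\Phi(\bar x_j)|_U\ge c\,|x_j-\bar x_j|_H^{2-\beta/\theta}.
\]
\end{theo}
\begin{proof}
Take $\Omega=[1,\infty)$, $U=\ell^2(\{0,1,\dots\};\mathbb C)$, and
\[
\ell_\xi v=2^{j(\beta-\theta-1/2)}v_j\qquad\text{for }2^j\le\xi<2^{j+1}.
\]
These functionals are uniformly bounded, since $\beta-\theta<1/2$. Also $|Bv|_{-\beta}\le C|v|_U$, so $B$ has order $\beta$. Add to the state one real coordinate $\sigma$, on which $S$ is the identity and the control does not act. Let $G$ be the squared distance in $L^2(\Omega)\times\R$ from the convex cone $\{(z,\sigma):|z|_{L^2}\le\sigma\}$. It satisfies the hypotheses of Lemma \ref{exact}, and $G(z,0)=\frac12|z|_{L^2}^2$.

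Let $N=2^j$, $z_j=N^{-1/2-\theta}1_{[N,2N)}$ and $u_j=-\cT^*z_j$. By \eqref{T}, $u_j$ is continuous, only its $j$-th component is nonzero, and $|u_j(0)|_U=N^{\beta-2\theta}$. The function $w_j=z_j+\cT\cT^*z_j$ vanishes outside $[N,2N)$. Its norm $\sigma_j=|w_j|_{L^2}$ satisfies $N^{-\theta}\le\sigma_j\le CN^{-\theta}$. Hence $x_j=(w_j,0)$ and $\bar x_j=(w_j,\sigma_j)$ are bounded in the state space, and their distance is $\sigma_j$.

By Lemma \ref{exact}, $u_j$ is optimal at $x_j$. The control $0$ is optimal at $\bar x_j$, because $\nabla G(\bar x_j)=0$. Thus $|\Phi(x_j)-\Phi(\bar x_j)|_U=(N^{-\theta})^{2-\beta/\theta}$.
\end{proof}

It remains to treat the two costs of Section \ref{vintage}.

\begin{proof}[Proof of Theorem \ref{vint}(ii)]
The functional is continuous, quadratic and strongly convex on $L^2_\lambda(U)$. By \eqref{explicit}, its minimizer satisfies $u_1=-\pi$ and
\[
u_0(t)=-\int_0^{\bar s}e^{-(\lambda+\mu)r}[Py(t+r)](r)\,dr\qquad\text{for a.e. }t .
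\]
Split $y$ into $S(\cdot)x$ and the two terms of \eqref{explicit}. The first part contributes $-w(t)$ to $u_0(t)$, where
\[
w(t)=e^{-\mu t}\int_0^{\bar s}e^{-(\lambda+2\mu)r}\int_0^{(\bar s-t-r)_+}(t+\sigma)^{-1/2}x(\sigma)\,d\sigma\,dr .
\]
The function $u_1=-\pi$ is continuous with values in $V_{1/4}\subset L^4(0,\bar s)$, and $P$ maps $L^4$ into $L^\infty$. So the contribution of $u_1$ is locally bounded. Therefore, for every $T$ and almost every $t<T$,
\begin{equation}\label{boot}
|u_0(t)+w(t)|\le C_T+C\int_0^{T+\bar s}|t-\tau|^{-1/2}|u_0(\tau)|\,d\tau .
\end{equation}
The kernel $|t|^{-1/2}$ is locally in $L^{4/3}$. By Young's inequality, $w$ and the right side of \eqref{boot} belong to $L^4(0,T)$. Hence $u_0\in L^4(0,T)$ for every $T$. H\"older's inequality in \eqref{boot} now shows that $u_0+w\in L^\infty(0,T)$.

Take $x(\sigma)=\sigma^{-1/2}/\log(e\bar s/\sigma)$, which lies in $H$. For $t<\bar s/4$,
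\[
w(t)\ge c\int_0^{\bar s/2}(t+\sigma)^{-1/2}x(\sigma)\,d\sigma,
\]
and the right side tends to $+\infty$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vint}(iii)]
The function $\nu+m$ is nonnegative and convex, so $g_0$ is convex. Put $q=m/\nu\in[-1,1]$, with $q(0)=0$. Then
\[
g_0'(y)=\e\,(1+q(y))\,\big(Py+c_1\nu(y)\big).
\]
This map is continuous on $V_\theta'$ and has a bounded differential away from $0$. Thus $g_0\in\Sigma_0(V_\theta')$. Since $\theta>1/4$, both $P$ and $g_0'$ are continuous from $H$ into $C([0,\bar s])$. By Theorem \ref{main}, the boundary component of the feedback is therefore
\begin{equation}\label{Phi0}
\Phi_0(x)=-\int_0^{\bar s}e^{-(\lambda+\mu)r}[g_0'(y^*(r))](r)\,dr .
\end{equation}

For large $n$ let $x_n=n^{1/2+\theta}1_{(0,1/n)}$. Then $|x_n|_H=n^\theta$, $\nu(x_n)$ does not depend on $n$, and $m(x_n)=c_1n^{\theta-1/2}$. Let $(u_n^\pm,y_n^\pm)$ be optimal at $x_n\pm1$, and assume $\e\le1$. Comparison with the zero control gives $\|u_n^\pm\|\le C\sqrt\e$. So, for $0\le r\le\bar s$ and with constants independent of $n$ and $\e$,
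\begin{gather*}
|y_n^\pm(r)-S(r)(x_n\pm1)|_H\le C\sqrt\e,\qquad \nu(y_n^\pm(r))\le C,\\
\pm m(y_n^\pm(r))\ge c_1e^{-\mu r}(\bar s-r)-C(\sqrt\e+n^{\theta-1/2}).
\end{gather*}
For small $\e$ and large $n$ it follows that $\pm q(y_n^\pm(r))\ge c$ on $[0,\bar s/2]$. Moreover $\pm q(y_n^\pm(r))\ge0$ on $[0,\bar s]$ outside an interval of length $C(\sqrt\e+n^{\theta-1/2})$. As $|q|\le1$, for every sufficiently small $\e$ and all large $n$ we get
\begin{equation}\label{qgap}
\int_0^{\bar s}e^{-(\lambda+2\mu)r}\,[q(y_n^+(r))-q(y_n^-(r))]\,dr\ge c .
\end{equation}

Fix such an $\e$. For $r\le\bar s-1/n$ we have $[PS(r)x_n](r)=e^{-\mu r}n^{1/2-\theta}/(2\theta)$. For the remaining $r$ the left side lies between $0$ and this value. The functions $P(y_n^\pm(r)-S(r)x_n)$ and the numbers $\nu(y_n^\pm(r))$ are uniformly bounded. Hence \eqref{Phi0} gives
\[
-\Phi_0(x_n\pm1)=\frac{\e\,n^{1/2-\theta}}{2\theta}\int_0^{\bar s}e^{-(\lambda+2\mu)r}\,[1+q(y_n^\pm(r))]\,dr+O(1).
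\]
By \eqref{qgap}, $|\Phi_0(x_n+1)-\Phi_0(x_n-1)|\ge c\,n^{1/2-\theta}$ for large $n$.

Both costs are positively homogeneous of degree two, so $\Phi$ is positively homogeneous of degree one. For large $n$ the points $\frac12n^{-\theta}(x_n\pm1)$ lie in the unit ball of $H$, at distance $\sqrt{\bar s}\,n^{-\theta}$ from each other. The values of $\Phi_0$ at these points differ by at least $c\,n^{1/2-2\theta}=c\,(n^{-\theta})^{2-1/(2\theta)}$.
\end{proof}

\end{document}
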